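# Beyond the Discount Factor: Evaluating Joint Return Moments with a Few Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint iterative policy evaluation (JIPE) computes the means and mixed moments of the returns of different actions in a joint Markov decision process. Its error decays like $\gamma^k$, so the number of Bellman backups it needs grows linearly with the horizon $1/(1-\gamma)$. For deterministic policies, we show that a correction step replaces $\gamma$ by any prescribed rate $\rho$. The correction uses one sparse approximation of the marginal transition matrix, which works for all rewards, couplings and moment orders. For constant $\rho$, its cost is nearly linear in the size of the moment table. Logarithmically many backups therefore suffice. Stochastic policies cost an extra factor of at most the number of actions, up to logarithms. When the policy is deterministic and the horizon and inverse accuracy are polynomially bounded, all joint second moments can be computed in the time needed to read the model and multiply two matrices. A converse reduction shows that this problem is as hard as multiplying zero-one matrices.

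## 1 Introduction

A policy $\pi$ in a Markov decision process (MDP) with discount factor $\gamma\in(0,1)$ assigns a random return $Z^\pi(s,a)=\sum_{t\ge0}\gamma^tR_t$ to each state and action. Classical policy evaluation computes its mean. Distributional reinforcement learning also studies its higher moments and its law (Sobel, 1982; Bellemare et al., 2023). Throughout, $H=1/(1-\gamma)$ is the horizon and $n$ is the number of state-action pairs.

**Joint returns.** Comparing two actions requires the dependence between their returns. The paper *Beyond Marginals* (henceforth BM) models this dependence by coupling the outcomes of all actions at a state. Its main theorem concerns the mean vector $\mu^\pi(s)$ and second moment matrix $\bar\Sigma^\pi(s)$ of $(Z^\pi(s,a))_a$. It states that $k$ iterations of JIPE give

$$\|\mu^k(s)-\mu^\pi(s)\|_\infty=\mathcal O(\gamma^k),\qquad \|\bar\Sigma^k(s)-\bar\Sigma^\pi(s)\|_\infty=\mathcal O(H\gamma^k).$$

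Kaya et al. (2026a) formulate the recursion on tuples of state-action pairs and prove contraction for moments of every order. Kaya et al. (2026b) prove contraction for joint laws. The rate is $\gamma$ in all these results.

### 1.1 Motivation

Two examples show why the horizon is a real cost and why standard remedies do not remove it.

**Example 1.** With one state and constant reward $1$, JIPE started at zero has mean error exactly $H\gamma^k$. A better rate therefore requires a different iteration.

**Example 2.** Take a deterministic policy with state transition matrix $P$, and let each state draw an independent fair sign as its reward at each time. The covariances of the returns from states $s$ and $s'$ satisfy

$$C(s,s)=\frac1{1-\gamma^2},\qquad C(s,s')=\gamma^2(PCP^T)(s,s')\quad(s\ne s').$$

If the second equation, with a known forcing term, also held on the diagonal, repeated squaring of $P$ would solve the system (Smith, 1968). The diagonal condition destroys the Kronecker structure that squaring needs.

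A nearly linear time solver for directed Laplacians (Cohen et al., 2018) does give polylogarithmic dependence on $H$. However, it works with an explicit transition graph on tuples. Even if coordinates are moved one at a time, this graph has on the order of $n^{m+1}$ edges for moments of order $m$ in a dense model. That is polynomially more than the cost of a backup done with fast matrix multiplication.

### 1.2 Contribution

- For deterministic policies, the setting of BM, we give a preconditioned JIPE that converges at any prescribed rate $\rho\le1/2$. The rate holds for every discount factor, coupling and moment order (Theorem 1).
- We implement the correction in $\tilde{\mathcal O}(n^m/\rho^2)$ operations and extend the method to stochastic policies (Theorem 2).
- We show that joint second moments can be computed in matrix multiplication time, with a matching reduction (Corollary 1 and Proposition 2).

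No mixing or reversibility assumption is made. Table 1 compares running times.

Table 1: Cost of all moments up to a fixed order $m\ge2$, for a deterministic policy and dense transitions. Here $\omega$ is an exponent of matrix multiplication, and the coupling has size $\nu_g=\mathcal O(n^g)$ in the notation of Section 3.

| Method | Operations |
|---|---|
| JIPE (BM; Kaya et al., 2026a) | $\tilde{\mathcal O}(Hn^{m-2+\omega})$ |
| Solver of Cohen et al. (2018) on the tuple graph | $\tilde{\mathcal O}(n^{m+1})$ |
| This paper | $\tilde{\mathcal O}(n^{m-2+\omega})$ |

Our sparse approximation is a version of the singular value approximation of Ahmadinejad et al. (2023). Appendix D separates the earlier ingredients from the new ones.

## 2 Joint Moments: A Preconditioned Framework

### 2.1 Joint MDPs and their moment tables

**Assumption 1.** *The state space $\mathcal S$ and action space $\mathcal A=[N]$ are finite. We write $\mathcal X=\mathcal S\times\mathcal A$ and $n=|\mathcal X|\ge2$.*

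**Assumption 2.** *All rewards satisfy $|R|\le R_{\max}$ almost surely, for some $R_{\max}>0$. We write $V=HR_{\max}$.*

**Definition 1** (Joint MDP). *A joint MDP specifies, for each state $s$, the law of an outcome table $(R_a,S'_a)_{a\in\mathcal A}$ of rewards and next states. Under a stationary policy $\pi$, its marginal transition matrix on $\mathcal X$ is*

$$P\big((s,a),(s',a')\big)=\Pr(S'_a=s'\mid s)\,\pi(a'\mid s').$$

BM stores cross moments only for actions at a common state. The backup of such an entry involves two successor states, which may differ. We therefore use the larger table of Kaya et al. (2026a).

**Definition 2** (Joint moments). *A tuple $\mathbf x\in\mathcal X^r$ makes one step as follows. One fresh outcome table is drawn for each state occurring in $\mathbf x$, independently across states. Entry $i$ reads its reward $R_i$ and next state from the table at its state. It then draws its next action from $\pi$. Equal entries share this draw, and unequal entries draw independently. Call the resulting tuple $\mathbf X'$. Repeating the step produces rewards $R_{i,t}$, and we set*

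$$M^\pi(\mathbf x)=\mathbb E\prod_{i=1}^r\sum_{t\ge0}\gamma^tR_{i,t}.$$

The shared action draw is the convention of the second-order operator of Kaya et al. (2026a; 2026b). It makes $M^\pi(x,x)$ the second moment of a single return. In particular,

$$\mu^\pi(s)_a=M^\pi((s,a)),\qquad\bar\Sigma^\pi(s)_{ab}=M^\pi((s,a),(s,b)).$$

A *table of order $m$* is a real function $M$ on $\mathcal X\cup\dots\cup\mathcal X^m$. We use the norm

$$\|M\|=\max_{r\le m}\max_{\mathbf x\in\mathcal X^r}|M(\mathbf x)|/V^r,$$

so that $\|M^\pi\|\le1$. With the convention $M(\emptyset)=1$, the joint Bellman operator is

$$(\mathcal TM)(\mathbf x)=\mathbb E\sum_{J\subseteq[r]}\gamma^{|J|}\Big(\prod_{i\notin J}R_i\Big)M(\mathbf X'_J).\tag{1}$$

Every subtuple moves by the rule of Definition 2, so expanding the product gives $\mathcal TM^\pi=M^\pi$. One evaluation of $\mathcal T$ is a *backup*, and JIPE is the iteration $M^{k+1}=\mathcal TM^k$.

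We count arithmetic operations on real numbers. In cost bounds, $m$ is fixed and $\tilde{\mathcal O}$ hides a polynomial in $\log(nH/(\rho\epsilon))$, where $\epsilon$ is the target accuracy. High probability means probability $1-n^{-\Omega(1)}$.

### 2.2 Preconditioned joint iterative policy evaluation

For a positive vector $w$, let $\|f\|_w^2=\sum_xw_x|f_x|^2$ on complex vectors. We use the same symbol for the induced operator norm.

**Definition 3** (Surrogate). *Let $0<\rho\le1/2$. A $\rho$-surrogate of $P$ is a nonnegative matrix $\tilde P$ with row sums at most one and the following property. There is a positive vector $w$ with $\sum_xw_x\le6nH\min_xw_x$ such that*

$$\gamma\,\|P+z(\tilde P-P)\|_w\le1-\frac1{4H}\qquad\text{for all }z\in\mathbb C\text{ with }|z|\le3+\frac2\rho.\tag{2}$$

**Proposition 1.** *Given $P$, $\gamma$ and $\rho$, one can compute with high probability, in $\tilde{\mathcal O}(n^2)$ operations, a $\rho$-surrogate with $\tilde{\mathcal O}(n/\rho^2)$ nonzero entries.*

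The construction is in Appendix B.

Call a tuple *colliding* if two of its entries have the same state and different actions, and *free* otherwise. The *pattern* of $\mathbf x\in\mathcal X^r$ is the partition of $[r]$ according to equality of entries.

Suppose that $\mathbf x,\mathbf x'\in\mathcal X^r$ are free and have the same pattern. List their distinct entries, in order of first appearance, as $y_1,\dots,y_c$ and $y'_1,\dots,y'_c$. Define

$$\tilde{\mathcal D}(\mathbf x,\mathbf x')=\gamma^r\prod_{j=1}^c\tilde P(y_j,y'_j),\tag{3}$$

and let all other entries of $\tilde{\mathcal D}$ be zero. This matrix describes independent copies of the surrogate chain, killed when two of them reach the same state. The *preconditioned JIPE* scheme is

$$M^{k+1}=M^k+(I-\tilde{\mathcal D})^{-1}\big(\mathcal TM^k-M^k\big).\tag{4}$$

It uses one backup per iteration.

**Theorem 1** (Convergence of preconditioned JIPE). *Let Assumptions 1 and 2 hold, let $\pi$ be deterministic, and let $\tilde P$ be a $\rho$-surrogate of $P$. For every order $m$, initial table $M^0$ and $k\ge0$, scheme (4) satisfies*

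$$\|M^k-M^\pi\|\le(6nH)^{m(m+2)}\,\rho^{k-2m}\,\|M^0-M^\pi\|.$$

*In particular, for $m=2$, $M^0=0$ and every state $s$, the largest entrywise errors satisfy*

$$\|\mu^k(s)-\mu^\pi(s)\|_\infty\le V(6nH)^8\rho^{k-4},\qquad\|\bar\Sigma^k(s)-\bar\Sigma^\pi(s)\|_\infty\le V^2(6nH)^8\rho^{k-4}.$$

The proof is in Appendix A. Condition (2) passes to tensor powers and to principal submatrices. The remaining part of the Bellman operator, which contains the rewards and the coupling, is strictly triangular. The generating function of the errors therefore has no pole in the disc of radius $1/\rho$.

**Remark 1.** The prefactor is larger than the one for JIPE, but it costs only $\mathcal O(m^2\log(nH))$ iterations. The surrogate depends on neither the rewards, nor the coupling, nor $m$.

## 3 The Cost of Joint Policy Evaluation

We now account for the cost of the correction, allowing it to be computed inexactly. To cover stochastic policies, define

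$$\chi=\max_s\Big(\sum_a\pi(a\mid s)^2\Big)^{-1}\in[1,N].$$

The results of this section are proved in Appendix C.

**Theorem 2** (Number of backups). *Let Assumptions 1 and 2 hold. Fix $m\ge2$, let $\rho,\epsilon\in(0,1/2]$, and suppose that $P$ and a routine for $\mathcal T$ are given. For a deterministic policy, a table with $\|M-M^\pi\|\le\epsilon$ can be computed with high probability using*

$$\mathcal O\Big(1+\frac{\log(nH/\epsilon)}{\log(1/\rho)}\Big)\text{ backups}\qquad\text{and}\qquad\tilde{\mathcal O}(n^m/\rho^2)\text{ further operations}.$$

*For an arbitrary stationary policy, the same holds with both bounds multiplied by $\mathcal O(\chi\log(1/\epsilon))$.*

A backup writes at least $n^m$ numbers. Thus, for a deterministic policy, solving the joint Bellman equations costs only a polylogarithmic factor more than one backup, however backups are implemented.

For an explicit running time we specify the input. For $g\le m$, consider a state $s$, distinct actions $a_1,\dots,a_g$, and next states $s'_1,\dots,s'_g$ that occur together with positive probability. Let $\nu_g$ count these combinations. For each of them, the input lists the coefficients needed in (1):

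$$\mathbb E\Big[\prod_{i=1}^gR_{a_i}^{p_i}\,\mathbf 1\{S'_{a_i}=s'_i\}\;\Big|\;s\Big],\qquad p_i\in\mathbb Z_{\ge0},\quad\sum_ip_i\le m.\tag{5}$$

If the next states at $s$ are generated by inverse transform sampling from one common uniform variable, then $\nu_g\le gN^g|\mathcal S|^2\le gn^g$ for $g\ge2$.

Fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $\mathcal O(n^\omega)$ operations, and put

$$\mathsf C_m=n^{m-2+\omega}+\sum_{g=2}^m\nu_gn^{m-g}.$$

**Corollary 1** (Running time). *For any stationary policy, a table with $\|M-M^\pi\|\le\epsilon$ can be computed with high probability in $\tilde{\mathcal O}(\chi\mathsf C_m)$ operations. If $\pi$ is deterministic and $H,1/\epsilon\le n^{\mathcal O(1)}$, then a constant number of backups and $\mathcal O(\mathsf C_m)$ operations suffice. For second moments, this is $\mathcal O(n^\omega+\nu_2)$.*

Matrix multiplication is unavoidable here, even for a short horizon.

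**Proposition 2** (Converse). *Given $A,B,C\in\{0,1\}^{d\times d}$, one can build in $\mathcal O(d^2)$ operations a joint MDP and a deterministic policy with $3d+2$ states, two actions, $\gamma=1/2$ and $\nu_2=\mathcal O(d^2)$, with the following properties at accuracy $\epsilon=1/(200d^4)$.*

1. *The product $AB$ is obtained by rescaling and rounding entries of the table of order two.*
2. *The number $\sum_{ij}C_{ij}(AB)_{ij}$ is obtained by rescaling and rounding the single entry $\bar\Sigma^\pi(o)_{12}$ at a designated state $o$.*

When $A=B=C$ is the adjacency matrix of a graph, the second number is six times its number of triangles. Even one of the cross moments in BM's theorem is therefore as hard as counting triangles.

## 4 Conclusion

For deterministic policies, the rate $\gamma$ of JIPE can be replaced by any constant rate, at an extra cost nearly linear in the moment table. One sparse approximation of the marginal chain achieves this for every coupling and every order. At order two, the resulting running time matches matrix multiplication. We leave open whether the factor $\chi$ for stochastic policies can be removed at all orders.

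## References

- A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.
- M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- [BM] *Beyond Marginals: Capturing Dependent Returns through Joint Moments in Distributional Reinforcement Learning*. Manuscript.
- J. Bringas Miranda, A. Garivier, and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
- M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS, 2016. arXiv:1608.03270.
- M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.
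- M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.
- G. Jeh and J. Widom. SimRank: A measure of structural-context similarity. KDD, 2002.
- E. C. Kaya, M. Ghasemi, and A. Hashemi. Joint MDPs and reinforcement learning in coupled-dynamics environments. arXiv:2603.06946, 2026a.
- E. C. Kaya, A. Pourghani, M. Ghasemi, V. Gupta, and A. Hashemi. Learning to control coupled-dynamics environments with joint Markov decision processes. arXiv:2608.22765, 2026b.
- J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. arXiv:2305.16569, 2023.
- T. Maehara, M. Kusumoto, and K. Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228, 2014.
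- A. McAvoy. Meeting times on graphs in near-cubic time. arXiv:2604.18872, 2026.
- A. Rakhsha, A. Wang, M. Ghavamzadeh, and A. Farahmand. Operator splitting value iteration. NeurIPS, 2022.
- T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. SODA, 2019.
- R. A. Smith. Matrix equation $XA+BX=C$. *SIAM Journal on Applied Mathematics*, 1968.
- M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Proof of Theorem 1

Divide the rewards by $V$ and the table entries of order $r$ by $V^r$. This preserves (1) and (4). In this appendix and in Appendix C.1, we may therefore assume $|R|\le1-\gamma$, so that $\|\cdot\|$ is the maximum norm.

Write $\mathcal TM=\mathcal T0+\mathcal BM$ with $\mathcal B$ linear. For $\mathbf x\in\mathcal X^r$ and a nonempty tuple $\mathbf y$, equation (1) gives

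$$|\mathcal B(\mathbf x,\mathbf y)|\le\mathcal P(\mathbf x,\mathbf y):=\sum_{J\subseteq[r]}\gamma^{|J|}(1-\gamma)^{r-|J|}\Pr(\mathbf X'_J=\mathbf y).\tag{6}$$

The kernel $\mathcal P$ moves the tuple and then deletes each entry independently with probability $1-\gamma$. Its row sums over nonempty tuples are less than one. Hence $\|\mathcal B\|_\infty<1$.

Let $\Pi$ be the coordinate projection onto colliding tuples, and put $\mathcal B'=\mathcal B(I-\Pi)$. Let $\mathcal D$ be defined as in (3), with $P$ in place of $\tilde P$. Give a free tuple of length $r$ with $c$ distinct entries the *level* $r+c$. Give every colliding tuple the level $2m+1$.

We need two lemmas.

**Lemma 1.** *For any stationary policy, $\mathcal N=\mathcal B'-\mathcal D$ satisfies $\|\mathcal N\|_\infty\le1$. Moreover, $\mathcal N(\mathbf x,\mathbf y)=0$ unless $\mathbf y$ has strictly lower level than $\mathbf x$.*

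*Proof.* A nonzero entry $\mathcal B'(\mathbf x,\mathbf y)$ has $\mathbf y$ free. If $\mathbf x$ is colliding, the level therefore drops.

Suppose that $\mathbf x$ is free, with length $r$ and $c$ distinct entries. Equal entries stay equal, so $\mathbf X'_J$ has length at most $r$ and at most $c$ distinct entries. If $\mathbf X'_J$ is free, its level is thus at most $r+c$. Equality holds exactly when $J=[r]$ and the pattern is unchanged.

The term $J=[r]$ of (1) contains no reward. The distinct entries of $\mathbf x$ are at distinct states, so they move independently according to $P$. Hence the entries of $\mathcal B'$ between tuples of equal level are exactly those of $\mathcal D$. Every nonzero entry of $\mathcal N$ equals the corresponding entry of $\mathcal B$, which gives the norm bound. $\square$

**Lemma 2.** *Let $\tilde P$ be a $\rho$-surrogate with weights $w$. For every $c\ge1$ and every complex $\zeta$ with $|\zeta|\le1+1/\rho$,*

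$$\gamma^c\big\|P^{\otimes c}+\zeta(\tilde P^{\otimes c}-P^{\otimes c})\big\|_{w^{\otimes c}}\le1-\frac1{4H}.$$

*Proof.* Let $L=3+2/\rho$ and

$$\Phi(z)=\gamma^c\big(P+z(\tilde P-P)\big)^{\otimes c}=\sum_{j=0}^c\Phi_jz^j.$$

Euclidean operator norms multiply under tensor products. By (2), $\|\Phi(z)\|_{w^{\otimes c}}\le1-1/(4H)$ whenever $|z|=L$. Define

$$h(t)=1+2\operatorname{Re}\Big(\zeta\sum_{j=1}^cL^{-j}e^{-\mathrm ijt}\Big).$$

This function has mean one on $[0,2\pi]$, and $h(t)\ge1-2|\zeta|/(L-1)\ge0$. Orthogonality of the exponentials gives

$$\frac1{2\pi}\int_0^{2\pi}\Phi(Le^{\mathrm it})h(t)\,dt=\Phi_0+\zeta\sum_{j=1}^c\Phi_j=\Phi(0)+\zeta\big(\Phi(1)-\Phi(0)\big).$$

The matrix in the lemma is therefore an average of matrices of norm at most $1-1/(4H)$. $\square$

We prove Theorem 1 in a form that also serves for stochastic policies.

**Theorem 3.** *Let $\pi$ be any stationary policy and $\tilde P$ a $\rho$-surrogate. Then $E=(I-\tilde{\mathcal D})^{-1}(\mathcal B'-\tilde{\mathcal D})$ satisfies*

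$$\|E^k\|_\infty\le(6nH)^{m(m+2)}\rho^{k-2m}\qquad(k\ge0).$$

*Proof.* The matrix $E$ is well defined because $\|\tilde{\mathcal D}\|_\infty\le\gamma$. For $|z|\le1/\rho$, put $\mathcal D_z=\mathcal D+(1-z)(\tilde{\mathcal D}-\mathcal D)$. Then

$$(I-\tilde{\mathcal D})(I-zE)=I-\mathcal D_z-z\mathcal N.\tag{7}$$

We first invert $I-\mathcal D_z$. Let $\Omega_c\subseteq\mathcal X^c$ consist of the tuples with pairwise distinct states. The matrix $\mathcal D_z$ vanishes on colliding tuples and has one diagonal block for each pattern of free tuples. For a pattern of length $r$ with $c$ classes, this block is the principal submatrix on $\Omega_c$ of

$$\gamma^r\big[P^{\otimes c}+(1-z)(\tilde P^{\otimes c}-P^{\otimes c})\big].$$

Taking a principal submatrix does not increase a weighted Euclidean operator norm. Since $r\ge c$, Lemma 2 bounds the norm of the block by $1-1/(4H)$. The corresponding block of $G_z=(I-\mathcal D_z)^{-1}$ therefore exists and has weighted norm at most $4H$.

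For a function $f$ on $\Omega_c$,

$$(\min_xw_x)^{c/2}\|f\|_\infty\le\|f\|_{w^{\otimes c}}\le\Big(\sum_xw_x\Big)^{c/2}\|f\|_\infty.$$

Consequently,

$$\|G_z\|_\infty\le\Lambda:=4H(6nH)^{m/2}.$$

Next we include $\mathcal N$. The matrix $G_z$ preserves levels, $\mathcal N$ lowers them, and all levels lie in $\{2,\dots,2m+1\}$. Thus $(G_z\mathcal N)^{2m}=0$. By (7), $I-zE$ is invertible on the closed disc $|z|\le1/\rho$, with

$$(I-zE)^{-1}=\sum_{j=0}^{2m-1}(zG_z\mathcal N)^jG_z(I-\tilde{\mathcal D}).$$

Using $\Lambda/\rho\ge2$, $\rho\le1/2$ and $2(4H)^{2m}\le(6nH)^{2m}$, we obtain

$$\|(I-zE)^{-1}\|_\infty\le4\Lambda^{2m}\rho^{1-2m}\le(6nH)^{m(m+2)}\rho^{-2m}.$$

The function $z\mapsto(I-zE)^{-1}$ is analytic on a neighborhood of the disc, and its Taylor coefficients at zero are the matrices $E^k$. Cauchy's estimate on the circle $|z|=1/\rho$ proves the claim. $\square$

*Proof of Theorem 1.* Under a deterministic policy, entries that reach the same state choose the same action. No successor tuple is colliding, so $\mathcal B'=\mathcal B$. Subtracting $M^\pi$ from (4) gives $M^{k+1}-M^\pi=E(M^k-M^\pi)$. Now apply Theorem 3. $\square$

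## B Construction of the Surrogate

We use three published results.

**Fact 1** (Cohen et al., 2018, with Theorem 42 of Cohen et al., 2016). *Let $Q$ be a nonnegative $d\times d$ matrix with $e$ nonzero entries and row sums at most $1-1/\kappa$. Let $A$ be $I-Q$ or $I-Q^T$. Given $f$ and $\eta\in(0,1)$, one can compute with high probability a vector $u$ with $\|Au-f\|_2\le\eta\|f\|_2$, in $(d+e)\operatorname{polylog}(d\kappa/\eta)$ operations.*

The residual can be checked, so repetition lowers the failure probability to $\delta$ at the cost of a factor $\mathcal O(\log(1/\delta))$.

**Fact 2** (Saranurak & Wang, 2019). *Given an unweighted undirected graph with $e$ edges and $\phi\in(0,1)$, one can find with high probability a vertex partition whose parts induce subgraphs of conductance at least $\phi$, with $\mathcal O(\phi e\log^3e)$ edges between parts. The cost is $\mathcal O(e\log^4e/\phi)$.*

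**Fact 3** (Matrix Bernstein inequality; Tropp, 2012). *Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|_2\le\beta$. Suppose that $\|\sum_i\mathbb EX_iX_i^T\|_2$ and $\|\sum_i\mathbb EX_i^TX_i\|_2$ are at most $v$. Then*

$$\Pr\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big).$$

The construction follows the method of Cohen et al. (2017) and Ahmadinejad et al. (2023): decompose into expanders, sample, and repair the degrees.

*Proof of Proposition 1.* Put $L=3+2/\rho$ and $\theta=(1+\gamma)/2$.

**Weights.** By Fact 1, find $w$ such that every entry of $(I-\theta P^T)w$ lies in $[1/2,3/2]$. The Neumann series gives $w_x\ge1/2$. Summing the entries gives $\sum_xw_x\le3nH$. Thus $w$ meets the requirement of Definition 3. With $W=\operatorname{diag}(w)$, both the row sums and the column sums of $\theta WP$ are bounded entrywise by $w$.

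**Small entries.** Let $\tau^{-1}=4H(1+L)n\sqrt{6nH}$. Write $P=P_0+P_1$, where $P_0$ contains the entries smaller than $\tau$. Then

$$(1+L)\|P_0\|_w\le(1+L)\sqrt{6nH}\,n\tau=\frac1{4H}.\tag{8}$$

The nonzero entries of $\theta WP_1$ lie in $[\tau/4,3nH]$.

**Decomposition.** Split these entries into $\mathcal O(\log(nHL))$ classes, within each of which they differ by a factor of at most two. View each class as a bipartite graph between rows and columns. Take the disjoint union of these graphs, without weights or isolated vertices.

Apply Fact 2 with $\phi=\Theta(1/\log^3n)$ small enough that at most half the edges run between parts. Keep the parts that contain an edge as *pieces*, and repeat on the remaining edges. Once at most $n$ edges remain, make each its own piece. There are $\mathcal O(\log n)$ rounds. Restoring the weights gives

$$\theta WP_1=\sum_jF_j,$$

where there are at most $n^2$ pieces and their vertex counts sum to $\tilde{\mathcal O}(n)$.

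Fix a piece $F$, restricted to its vertices, with row sums $a$ and column sums $b$. For a matrix $X$ of the same shape, write

$$X^\circ=\operatorname{diag}(a)^{-1/2}X\operatorname{diag}(b)^{-1/2}.$$

The matrix $F^\circ$ has norm one, with top singular vectors proportional to $\sqrt a$ and $\sqrt b$. The piece is connected, so it lies in one weight class and has weighted conductance at least $\phi/2$. By Cheeger's inequality, all other singular values of $F^\circ$ are at most $1-\lambda$, where $\lambda=\phi^2/8$.

**Sampling.** Set $\xi=\lambda/(4L)$ and $q=K\xi^{-2}\log n$ for a large constant $K$. Keep each entry of $F$ independently with probability

$$p_{xy}=\min\{1,\;qF_{xy}(1/a_x+1/b_y)\},$$

and divide the kept entries by $p_{xy}$. Call the result $\hat F$.

Only entries with $0<p_{xy}<1$ contribute to $(\hat F-F)^\circ$. Each contribution has absolute value at most $1/q$. Its variance is at most

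$$\frac{F_{xy}^2}{p_{xy}a_xb_y}=\frac{F_{xy}}{q(a_x+b_y)}.$$

These variances sum to at most $1/q$ in every row and column. Fact 3 therefore applies with $\beta=v=1/q$. Its scalar case applies with the same parameters to the relative error of each row sum and column sum. By a union bound, with high probability every piece satisfies $\|(\hat F-F)^\circ\|_2\le\xi$, and all row and column sums are preserved up to a factor $1\pm\xi$.

The expected number of kept entries in a piece is at most $q$ times its number of vertices. A Chernoff bound shows that the total is $\tilde{\mathcal O}(n/\rho^2)$ with high probability.

**Repair.** The row and column sums of $\hat F/(1+\xi)$ fall short of $a$ and $b$ by nonnegative vectors bounded by $2\xi a$ and $2\xi b$. The two deficit vectors have equal totals. Repeatedly pair a row and a column with positive deficits, and place the smaller deficit in that entry. This yields a nonnegative matrix $U$ that supplies the deficits exactly and has no more nonzero entries than the piece has vertices. By Cauchy–Schwarz, $\|U^\circ\|_2\le2\xi$.

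Thus $\tilde F=\hat F/(1+\xi)+U$ has row sums $a$ and column sums $b$, and

$$\|(\tilde F-F)^\circ\|_2\le4\xi=\lambda/L.$$

The difference $(\tilde F-F)^\circ$ annihilates the top singular vectors of $F^\circ$ on both sides. Hence, for $|z|\le L$,

$$\|(F+z(\tilde F-F))^\circ\|_2\le\max\{1,\;1-\lambda+|z|\lambda/L\}=1.\tag{9}$$

**Assembly.** Define $\tilde P=(\theta W)^{-1}\sum_j\tilde F_j$. This matrix is nonnegative, has the same row sums as $P_1$, and has $\tilde{\mathcal O}(n/\rho^2)$ nonzero entries.

Let $a^j$ and $b^j$ be the row and column sums of $F_j$, extended by zero. Then $\sum_ja^j\le w$ and $\sum_jb^j\le w$. For complex vectors $u,v$, inequality (9) and Cauchy–Schwarz give

$$\Big|u^*\sum_j\big(F_j+z(\tilde F_j-F_j)\big)v\Big|\le\sum_j\|u\|_{a^j}\|v\|_{b^j}\le\|u\|_w\|v\|_w.$$

That is, $\|P_1+z(\tilde P-P_1)\|_w\le1/\theta$. Adding $(1-z)P_0$ and using (8),

$$\gamma\|P+z(\tilde P-P)\|_w\le\frac\gamma\theta+\frac1{4H}\le1-\frac1{4H},$$

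because $\gamma/\theta\le1-1/(2H)$. Every stage takes $\tilde{\mathcal O}(n^2)$ operations. $\square$

## C Proofs of the Cost Bounds

### C.1 Number of backups

We keep the normalization of Appendix A and take $\tilde P$ from Proposition 1.

**Lemma 3.** *Given a table $f$, one can compute $(I-\tilde{\mathcal D})^{-1}f$ to maximum error $\eta\|f\|_\infty$, with probability $1-\delta$, in $(n^m/\rho^2)\operatorname{polylog}(nH/(\rho\eta\delta))$ operations.*

*Proof.* On colliding tuples the inverse is the identity. There are $\mathcal O(1)$ other blocks. Consider one with length $r$ and $c$ classes, and extend its right-hand side $f$ by zero from $\Omega_c$ to $\mathcal X^c$.

Let $\tilde P_{(j)}$ apply $\tilde P$ to coordinate $j$, and let $\Pi_c$ be the coordinate projection onto $\Omega_c$. Introduce unknowns $u_1,\dots,u_c\in\mathbb R^{\mathcal X^c}$, write $u_{c+1}=u_1$, and consider

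$$u_1=f+\gamma^{r-c+1}\Pi_c\tilde P_{(1)}u_2,\qquad u_j=\gamma\tilde P_{(j)}u_{j+1}\quad(2\le j\le c).$$

Elimination gives $u_1=f+\gamma^r\Pi_c\tilde P^{\otimes c}u_1$. So $u_1$ is supported on $\Omega_c$ and is the required solution.

The enlarged system has matrix $I-Q$, where $Q$ is nonnegative, has row sums at most $\gamma$, and has $\tilde{\mathcal O}(n^c/\rho^2)$ nonzero entries. Since $\|(I-Q)^{-1}\|_\infty\le H$, it suffices to apply Fact 1 with tolerance $\eta/(H\sqrt{cn^c})$. $\square$

*Proof of Theorem 2.* **Inexact corrections.** Consider an affine map with linear part $\mathcal B'$ and a fixed point $M^*$ with $\|M^*\|\le3$. Run (4) from zero with this map in place of $\mathcal T$, making an error of norm at most $\eta\le1$ in each correction. Let $\Gamma=(6nH)^{m(m+2)}\rho^{-2m}$. Theorem 3 gives

$$\|M^k-M^*\|\le3\|E^k\|_\infty+\eta\sum_{j<k}\|E^j\|_\infty\le3\Gamma\rho^k+2\Gamma\eta.$$

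For a target error $\epsilon'$, take

$$\eta=\frac{\epsilon'}{4\Gamma},\qquad k=\Big\lceil\frac{\log(6\Gamma/\epsilon')}{\log(1/\rho)}\Big\rceil=\mathcal O\Big(1+\frac{\log(nH/\epsilon')}{\log(1/\rho)}\Big).$$

Each residual has norm at most $2\|M^k-M^*\|\le10\Gamma$. By Lemma 3, all corrections together cost $(n^m/\rho^2)\operatorname{polylog}(nH/(\rho\epsilon'))$ operations. We choose $\delta$ small enough for a union bound over all calls.

For a deterministic policy, $\mathcal T$ itself is such a map. Taking $\epsilon'=\epsilon$ proves the first claim.

**Stochastic policies.** We add an outer loop that freezes the colliding entries. Start with $Y_0=0$. Given $Y_j$, consider the map

$$M\mapsto\mathcal T\big((I-\Pi)M+\Pi Y_j\big).$$

It has linear part $\mathcal B'$ and costs one backup. Its fixed point $Y_j^*$ satisfies

$$Y_j^*-M^\pi=\mathcal K(Y_j-M^\pi),\qquad\mathcal K=(I-\mathcal B')^{-1}\mathcal B\Pi.\tag{10}$$

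By (6), entrywise,

$$|\mathcal K|\le\sum_{t\ge0}\big(\mathcal P(I-\Pi)\big)^t\mathcal P\Pi.$$

The right side is the kernel of the next visit of the $\mathcal P$-chain to a colliding tuple. Hence $\|\mathcal K^j\|_\infty$ is at most the largest probability, over starting tuples, of at least $j$ such visits at positive times. In particular, $\|\mathcal K\|_\infty\le1$.

Call a step a *meeting* if two unequal entries receive the same next state. Every visit to a colliding tuple requires a meeting in that step. Given outcome tables that produce a meeting, fix one such pair of entries. They draw the same action with probability at least $1/\chi$, and then the number of distinct entries decreases. This number starts at no more than $m$ and never increases. The expected number of meetings is therefore at most $m\chi$. By Markov's inequality,

$$\|\mathcal K^\ell\|_\infty\le\tfrac12\qquad\text{for }\ell=\lceil2m\chi\rceil.$$

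Set $j_*=\ell\lceil\log_2(2/\epsilon)\rceil$ and $\epsilon'=\epsilon/(2j_*)$. Let $Y_{j+1}$ approximate $Y_j^*$ to error $\epsilon'$. Unrolling (10) gives

$$\|Y_j-M^\pi\|\le\|\mathcal K^j\|_\infty+j\epsilon'\qquad(j\le j_*).$$

This is at most $2$. Inductively $\|Y_j^*\|\le3$, so the first part of the proof applies in every round. At $j=j_*$ the error is at most $\epsilon$.

Finally, $j_*=\mathcal O(\chi\log(1/\epsilon))$, and $\log(1/\epsilon')=\mathcal O(\log(n/\epsilon))$ because $\chi\le n$. This proves the second claim. $\square$

### C.2 Running time

*Proof of Corollary 1.* We first show that a backup costs $\mathcal O(\mathsf C_m)$. Fix a pattern with $c$ classes, a grouping of these classes by common state, and a subset $J$ in (1). There are $\mathcal O(1)$ such choices.

Averaging $M(\mathbf X'_J)$ over the next actions gives a function of the $c$ next states, in $\mathcal O(n^m)$ operations. Different groups use independent outcome tables. The term of (1) is therefore obtained by applying one matrix per group to this function, and reading the entries at which the groups have distinct states.

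For a group of $g$ classes, the matrix has rows indexed by $(s,a_1,\dots,a_g)$, columns indexed by $(s'_1,\dots,s'_g)$, and entries from (5). Both dimensions are at most $n^g$, and the other groups contribute at most $n^{m-g}$ index combinations. For $g\ge2$, sparse multiplication costs $\mathcal O(n^m+\nu_gn^{m-g})$. For $g=1$, at most $n^{m-2}$ products of $n\times n$ matrices suffice. The total is $\mathcal O(\mathsf C_m)$.

Theorem 2 with $\rho=1/2$ now gives the first claim. For the second, take $\rho=\min\{1/2,n^{-(\omega-2)/4}\}$. The number of backups is $\mathcal O(1)$, and the remaining work is $\tilde{\mathcal O}(n^{m+(\omega-2)/2})=\mathcal O(n^{m-2+\omega})$. $\square$

### C.3 Converse

*Proof of Proposition 2.* Take a state $o$, an absorbing state, and states $u_i,v_j,t_l$ for $i,j,l\in[d]$. The policy always plays action $1$. Away from $o$, both actions have identical outcomes.

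- From $u_i$, move to $t_l$ with probability $A_{il}/d$.
- From $v_j$, move to $t_l$ with probability $B_{lj}/d$.
- At $t_l$, receive a fair random sign as the reward.
- At $o$, draw $(i,j)$ uniformly. If $C_{ij}=1$, action $1$ leads to $u_i$ and action $2$ leads to $v_j$.

All remaining transition probability goes to the absorbing state, and all other rewards are zero. The description has size $\mathcal O(d^2)$.

Signs drawn at different states are independent, while entries at the same state receive the same sign. Therefore

$$M^\pi\big((u_i,1),(v_j,1)\big)=\frac{(AB)_{ij}}{4d^2},\qquad\bar\Sigma^\pi(o)_{12}=\frac1{16d^4}\sum_{ij}C_{ij}(AB)_{ij}.$$

Here $V=2$, so the allowed error in a second moment is $4\epsilon<1/(32d^4)$. Rounding recovers the integer numerators. $\square$

## D Related Work

The closest results are those of BM and Kaya et al. (2026a; 2026b), from whom we take the model and the Bellman operator. Moment recursions for a single return go back to Sobel (1982), and Bringas Miranda et al. (2026) use them to reconstruct return distributions. Goyal & Grand-Clément (2023) and Lee & Ryu (2023) prove lower bounds for value iteration methods whose updates lie in the span of earlier residuals. Scheme (4) is outside that class.

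Correcting Bellman updates with an approximate model is a form of matrix splitting. In reinforcement learning it appears as operator splitting value iteration (Rakhsha et al., 2022). Their maximum-norm contraction factor is $\gamma H\|P-\tilde P\|_\infty$, which requires model error of order $1/H$. A sparse surrogate of a dense chain generally has constant error in that norm.

The sparsification ideas are due to earlier work. Cohen et al. (2017) introduced spectral sparsification for directed graphs. Ahmadinejad et al. (2023) introduced singular value approximation, constructed sparse approximations, and proved stability under products. Proposition 1 and Lemma 2 are versions of those results suited to discounted chains. The positive kernel in Lemma 2 is a classical device for bounded power series, familiar from Bohr's inequality. Our contribution is to show that one such approximation of the marginal chain preconditions the entire coupled moment system, with the convergence rate and running times that follow.

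The system in Example 2 is, up to scale, the SimRank equation (Jeh & Widom, 2002), often treated by estimating a diagonal correction (Maehara et al., 2014). McAvoy (2026) uses a diagonal correction to compute exact meeting times in nearly cubic time, on undirected graphs where one walker moves at a time. Our chains are directed and move simultaneously, and our solutions are approximate with polylogarithmic dependence on the accuracy.

## E Limitations

The results assume a known finite model and independent outcome tables at distinct states. They count arithmetic operations, and we have not analyzed rounding errors. The logarithmic factors inherited from Facts 1 and 2 are large, and we report no experiments. Proposition 2 is a reduction for order two. It gives no unconditional lower bound beyond the size of the table, and we do not claim that the exponent in Corollary 1 is optimal for higher orders.
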